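# Byzantine Attacks versus Data Poisoning in RSA: Sharp Gaps for Every $\ell_p$ Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-Robust Stochastic Aggregation (RSA) ties each worker's model to the master's through an $\ell_p$ penalty. Its analysis treats a worker with corrupted data and a worker that sends arbitrary messages alike. We ask whether the two are equally harmful on a given problem, and find that the answer depends on $p$.

For $p=2$ and bounded heterogeneity, Byzantine workers cause at most twice the error of equally many poisoned workers, and the constant is exact. For every other $p$ the ratio is unbounded, already in dimension three with identical data. In dimension $d$, matching the error of $q$ Byzantine workers up to a constant takes $\Theta(qd^{|1/p-1/2|})$ poisoned workers in the worst case.

Adding friction to the master makes RSA converge under every attack, to a model that $2q+1$ poisoned workers could have produced. Finally, for masters that see only the aggregated gradient, we determine the best factor attainable in polynomially many rounds. It is the norm of the centering operator on $L^p$, and any smaller factor needs $2^{\Omega(d)}$ rounds.

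## 1 Introduction

A faulty worker in federated learning may follow the protocol on bad data, or it may abandon the protocol. The first failure is called data poisoning and the second a Byzantine attack. Poisoning is much easier to assess, because it only moves the solution of a fixed optimization problem. It is therefore useful to know when a model that resists poisoning also resists Byzantine attacks.

RSA (Li et al. 2019) seems an ideal case. Its $\ell_p$ penalty confines every worker's influence to the same bounded set, however the message was produced. A Byzantine worker thus has no more force than a poisoned one, and its only advantage is that it can vary the force over time. This paper determines what that advantage is worth.

### Related work

The closest result is due to Farhadkhani et al. (2022). For penalized objectives that include the one of $\ell_2$-norm RSA, they reduce every *converging* attack to data poisoning. Our Proposition 1 is a version of their argument. Our theorems cover all attacks, and show that the choice of norm becomes decisive once convergence is not assumed.

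Later comparisons concern worst cases over a class of problems. Error floors under heterogeneity are given by Karimireddy, He, and Jaggi (2022) and Allouah et al. (2023). Farhadkhani et al. (2024) show that Byzantine-robust methods have optimal rates even against poisoning. Boudou et al. (2025) separate the two threats through the generalization of gradient aggregation. We instead compare them on each fixed problem.

Several ideas come from other areas. Sharifnassab and Golestani (2019) show that convex gradient flows can be arbitrarily sensitive to perturbations with bounded integral. Our examples are related in spirit, but their benchmark is the set of all constant perturbations. Dry friction as a source of finite-length, error-tolerant iterations appears in Adly and Attouch (2020). The Euclidean case of Theorem 4(i) is the standard bound for biased gradients (Ajalloeian and Stich 2020). Our round lower bound is a reduction from a theorem of Rubinstein (2016).

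### Our contributions

c1) We determine how far the Byzantine error of RSA can exceed its poisoning error for every $p$. The answer is exact for equal numbers of workers, and tight up to absolute constants for at least twice as many poisoned workers.

c2) We give a variant of RSA that converges almost surely under every attack, to a model reachable by poisoning.

c3) We find the exact threshold between polynomial and exponential round complexity for reducing Byzantine attacks to poisoning from aggregated gradients.

## 2 RSA under Two Kinds of Attack

Let $1\le p\le\infty$ and $1/p+1/b=1$. Write $K$ for the unit ball of $\ell_b$ in $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean norm. The master has cost $f_0$ and the regular workers have costs $f_1,\dots,f_r$, all strongly convex. Put $F=\sum_{i=0}^r f_i$. RSA minimizes

$$h(x)=f_0(x_0)+\sum_{i=1}^r\big(f_i(x_i)+\lambda\|x_i-x_0\|_p\big).$$

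Let $x^*$ be the minimizer. Fix a measurable choice $s(v)\in\partial\|v\|_p\subseteq K$ with $s(-v)=-s(v)$. With stochastic gradients $g_i^k$, the updates are

$$
\begin{aligned}
x_i^{k+1}&=x_i^k-\alpha_k\big(g_i^k+\lambda s(x_i^k-x_0^k)\big),\\
x_0^{k+1}&=x_0^k-\alpha_k\Big(\nabla f_0(x_0^k)+\lambda\sum_{i=1}^r s(x_0^k-x_i^k)-u^k\Big).
\end{aligned}\tag{1}
$$

Here $u^k=\lambda\sum_j s(z_j^k-x_0^k)$ is the force produced by the messages $z_j^k$ of the faulty workers.

**Byzantine attacks.** There are $q$ faulty workers, whose messages may depend on anything except future samples. Thus $u^k\in q\lambda K$. Their worst long-run error is

$$\mathrm{Byz}(q)=\sup_{\text{attacks}}\ \limsup_{k\to\infty}\frac{\sum_{l\le k}\alpha_l\,\mathbb E\|x_0^l-x_0^*\|}{\sum_{l\le k}\alpha_l}.$$

**Data poisoning.** There are $Q$ faulty workers, which run the regular update on costs of their choice. Define

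$$x(u)=\arg\min_x\{h(x)-\langle u,x_0\rangle\},\qquad \mathrm{Poi}(Q)=\max_{u\in Q\lambda K}\|x_0(u)-x_0^*\|.$$

Proposition 1 shows that $\mathrm{Poi}(Q)$ is their worst error.

## 3 RSA with Friction

Converging attacks reduce to poisoning, so it is natural to force convergence. We smooth the penalty and let the master move only when the net force exceeds what the Byzantine workers could supply alone. Below, $\Pi$ is Euclidean projection and $\bar q>q$ is a known bound.

**Algorithm 1 (RSA with friction).** Set $\alpha_k=(k+1)^{-3/4}$ and $\gamma_k=(k+1)^{-1/4}$. At time $k$:

*Regular worker $i$:*
1. Send $x_i^k$ and receive $x_0^k$.
2. Put $s_i^k=\Pi_{\lambda K}((x_i^k-x_0^k)/\gamma_k)$ and $x_i^{k+1}=x_i^k-\alpha_k(g_i^k+s_i^k)$.

*Master:*
1. Compute $s_j^k$ in the same way from every received message, and put $G^k=\nabla f_0(x_0^k)-\sum_j s_j^k$.
2. Put $x_0^{k+1}=x_0^k-\alpha_k(G^k-\Pi_{\bar q\lambda K}G^k)$.

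For $p=1$, these operations are coordinatewise clipping and soft thresholding, so a round has the same order of cost as in RSA.

## 4 Gap Analysis

All proofs are in the supplementary document. We use three assumptions.

**Assumption 1 (Costs).** Each $f_i$ is $\mu$-strongly convex for some $\mu>0$ and has a Lipschitz gradient.

**Assumption 2 (Sampling and steps).** Given the past, $g_i^k$ has mean $\nabla f_i(x_i^k)$ and uniformly bounded variance. The steps are positive, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$.

**Assumption 3 (Bounded heterogeneity).** For all $y$ and all $i\ge1$,
$$\Big\|\nabla f_i(y)-\frac{\nabla F(y)}{r+1}\Big\|_b\le\lambda\Big(1-\frac q{r+1}\Big).$$

For $q\le r$, Assumption 3 holds when the costs are identical. It also holds for Lipschitz losses plus a common ridge term when $\lambda$ is large enough. It implies that $x_0^*$ minimizes $F$.

**Proposition 1.** *Suppose that all workers, including $Q$ poisoned ones, satisfy Assumptions 1 and 2. Then $x^k\to x(u)$ in mean square for some $u\in Q\lambda K$, and every such $u$ occurs.*

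For $1\le q\le Q\le r$, let $\Gamma_p(q,Q)$ be the least constant such that
$$\mathrm{Byz}(q)\le\Gamma_p(q,Q)\,\mathrm{Poi}(Q)$$
on all problems in $\mathbb R^d$ that satisfy Assumptions 1–3. Put $D=d^{|1/p-1/2|}$.

**Theorem 1.** *For $q<Q\le r$,*
$$\max\Big\{1,\frac{qD}{70Q}\Big\}\le\Gamma_p(q,Q)\le1+\frac{qD}{Q-q}.$$
*The upper bound holds without Assumption 3.*

Theorem 1 gives $\Gamma_p(q,Q)=\Theta(1+qD/Q)$ for $Q\ge2q$. In $\ell_1$-norm RSA, one Byzantine worker can therefore do much more harm than $o(\sqrt d)$ poisoned workers. The attack is simple: it sends $x_0^k\pm\mathbf 1$, with a random sign whose bias oscillates. We next take equal numbers of workers.

**Theorem 2.** *For $d\ge3$,*
$$\Gamma_p(q,q)=\begin{cases}2,&p=2,\\ \infty,&p\ne2.\end{cases}$$
*For $p=2$, Assumptions 1–3 also give $\limsup_k\mathbb E\|x_0^k-x_0^*\|\le2\,\mathrm{Poi}(q)$.*

**Remark 1 (Selection of $p$).** Li et al. (2019) observed similar accuracy for $p=1$ and $p=2$. Theorem 2 separates the two choices: only for $p=2$ does robustness to poisoning certify robustness to equally many Byzantine workers. The examples behind our lower bounds have $f_0=\dots=f_r$ and are ill-conditioned. They describe worst cases, and we make no claim about typical data.

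Friction restores such a certificate for every norm, at the price of doubling the number of workers.

**Theorem 3.** *Under Assumptions 1 and 2, and under any attack by $q<\bar q$ Byzantine workers, Algorithm 1 converges almost surely to $x(u)$ for some random $u\in(q+\bar q)\lambda K$.*

With $\bar q=q+1$, the limit is a model that $2q+1$ poisoned workers could have produced in plain RSA. Any property of all such models, such as accuracy or the absence of a backdoor, therefore holds under every Byzantine attack.

To see whether the doubling is necessary, we give the master more freedom. Normalize $q\lambda=1$. In each round the master chooses any point $y$ and observes $\nabla F(y)-u$, with $u\in K$ chosen adversarially. This idealizes RSA in consensus: the regular gradients are exact, but only the sum is visible, as under secure aggregation. It excludes masters that inspect individual messages.

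In consensus, producing a model $\hat y$ by poisoning takes $q\|\nabla F(\hat y)\|_b$ workers, up to rounding. We say that a possibly randomized master *achieves factor $c$* if its output satisfies $\mathbb E\|\nabla F(\hat y)\|_b\le c$ under every attack. Define

$$c_p=\sup_{N}\ \max_{0\ne w\in\mathbb R^N}\frac{\|w-\bar w\mathbf 1\|_b}{\|w\|_b},$$

where $\bar w$ is the mean of the entries. Then $c_2=1$, $c_1=c_\infty=2$, and $1<c_p<2$ otherwise. For $1<p<\infty$, Franchetti (1990) computed

$$c_p=\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{b-1}+(1-t)^{b-1}\big)^{1/b}.$$

Our proof uses only the definition.

**Theorem 4.** *Fix $p$ and $\epsilon\in(0,1)$. Consider all $\frac12$-strongly convex $F$ on $\mathbb R^d$ with $L$-Lipschitz gradient and $F(0)-\min F\le1$, where $L\ge1$.*

*(i) Factor $c_p+\epsilon$ is achievable in $O_p(dL/\epsilon^2)$ rounds.*

*(ii) There is $C=C(p,\epsilon)$ such that, for $L=d^C$, factor $c_p-\epsilon$ cannot be achieved in fewer than $2^{\Omega(d)}$ rounds.*

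*(iii) With no limit on the rounds, factor $1+\epsilon$ is achievable and factor $1-\epsilon$ is not.*

In principle, then, a Byzantine worker can be made to count as one poisoned worker for every $p$. In polynomially many rounds it counts as $c_p$ of them. For $\ell_1$-norm RSA, the doubling in Theorem 3 matches this threshold.

## 5 Conclusions

Bounding every worker's force does not make Byzantine attacks equivalent to data poisoning. The Euclidean penalty is the only $\ell_p$ penalty for which RSA keeps the two errors comparable. It is also the only one for which an efficient master, seeing only the aggregate, loses nothing in the number of workers. For the other penalties, friction reduces every attack to poisoning by about twice as many workers.

---

# Supplementary Document

Write $n=r+1$ and $\hat u=(u,0,\dots,0)$. Let $[y]$ be the vector whose $n$ blocks all equal $y$. We repeatedly use the following fact about nonnegative sequences, for $c>0$ and $\beta\ge0$:

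$$a_{k+1}\le(1-c\alpha_k)a_k+\alpha_k(\beta+o(1))\quad\Longrightarrow\quad\limsup a_k\le\beta/c.\tag{2}$$

Since $s$ is odd, (1) reads $x^{k+1}=x^k-\alpha_k(\zeta^k-\hat u^k+\xi^k)$, where $\zeta^k\in\partial h(x^k)$ and $\xi^k$ is centered noise. Hence $a_k=\mathbb E\|x^k-x^*\|^2$ satisfies

$$a_{k+1}\le a_k-2\alpha_k\mathbb E\langle\zeta^k-\hat u^k,x^k-x^*\rangle+C\alpha_k^2(1+a_k).\tag{3}$$

Strong convexity, boundedness of $u^k$ and (2) give $\sup_k a_k<\infty$. All second-order terms for RSA are therefore $O(\alpha_k^2)$ in expectation.

Finally, as in Theorem 1 of Li et al. (2019), choosing the penalty subgradients $-\nabla f_i(y)/\lambda$ shows that

$$\nabla F(y)=u\ \text{ and }\ \max_{i\ge1}\|\nabla f_i(y)\|_b\le\lambda\quad\Longrightarrow\quad x(u)=[y].\tag{4}$$

## A Proof of Proposition 1

Apply (3) and (2) to the system that includes the poisoned workers and has no Byzantine force. It converges to the minimizer of its penalized objective. In the optimality conditions, the $Q$ extra penalties contribute some $-u\in Q\lambda K$ to the master's block. The master and regular blocks therefore equal $x(u)$.

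Conversely, given $u\in Q\lambda K$, assign each poisoned worker the cost $\frac12\|y-x_0(u)\|^2-\langle u,y\rangle/Q$. The optimality conditions hold with its model at $x_0(u)$ and penalty subgradient $u/(Q\lambda)$. ∎

## B Proof of Theorem 1

**Step 1: upper bound.** Put $P=\mathrm{Poi}(Q)$. For every $x$ and every $u\in Q\lambda K$,

$$h(x)-h(x^*)\ge h(x)-h(x(u))\ge\langle u,x_0-x_0(u)\rangle\ge\langle u,x_0-x_0^*\rangle-\|u\|P.\tag{5}$$

Let $\rho_-$ and $\rho_+$ be the Euclidean inradius and circumradius of $K$, so that $\rho_+/\rho_-=D$. Apply (5) with $u=(Q/q)u^k$, and again with $u$ of length $Q\lambda\rho_-$ along $x_0^k-x_0^*$. Combine the two with weights $q/Q$ and $1-q/Q$. By convexity of $h$,

$$\langle\zeta^k-\hat u^k,x^k-x^*\rangle\ge(Q-q)\lambda\rho_-\big(\|x_0^k-x_0^*\|-P\big)-q\lambda\rho_+P.$$

Insert this in (3), sum, and divide by $\sum_{l\le k}\alpha_l$. Since $\sum_{l\le k}\alpha_l^2=o(\sum_{l\le k}\alpha_l)$, the upper bound follows.

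**Step 2: from closed curves to attacks.** All our lower bounds on $\Gamma_p$ use the next lemma.

**Lemma 1.** *Let $\Psi$ be convex, Lipschitz and minimized at $0$. Suppose that:*

*(a) every $u\in Q\lambda K$ is a subgradient of $\Psi$ at some point of the Euclidean unit ball;*

*(b) $X$ is a periodic Lipschitz curve, $g(t)\in\partial\Psi(X(t))$ is measurable, and $\operatorname{ess\,sup}\|\dot X+g\|_b<q\lambda$.*

*Then $\Gamma_p(q,Q)$ is at least the time average of $\|X\|$.*

*Proof.* Fix $\nu>0$ so small that $u(t)=\dot X+g+\nu X$ lies in $q\lambda K$ almost everywhere. Let $\Psi_\gamma$ be a convex mollification of $\Psi$ with Lipschitz gradient and $|\Psi_\gamma-\Psi|\le\gamma$. Take $F=\Psi_\gamma+\frac\nu2\|\cdot\|^2$ and $f_i=F/n$ for all $i$. Assumptions 1 and 3 hold. The subgradient inequalities give

$$\langle\nabla\Psi_\gamma(y)-g',y-y'\rangle\ge-2\gamma\qquad\text{for }g'\in\partial\Psi(y').\tag{6}$$

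Put $\omega=\sqrt{2\gamma/\nu}$. For $u\in Q\lambda K$, (4) gives $x(u)=[y]$ with $\nabla F(y)=u$. If $u\in\partial\Psi(y')$, then (6) reads $\langle y,y-y'\rangle\le\omega^2$, so $\|y\|\le\|y'\|+\omega$. Hence $\|x_0^*\|\le\omega$ and $\mathrm{Poi}(Q)\le1+2\omega$.

Now put $t_k=\sum_{l<k}\alpha_l/n$. The ball $K$ is the convex hull of the values of $s$. The Byzantine workers can therefore send $x_0^k+v^k$, with independent random $v^k$, so that $\mathbb Eu^k$ is the average of $u(t)$ over $[t_k,t_{k+1}]$.

For almost every $t$ in this interval, substituting $\dot X=u-g-\nu X$ gives

$$
\begin{aligned}
&\big\langle\zeta^k-\hat u(t)+[\dot X]/n,\ x^k-[X]\big\rangle\\
&\quad=\frac1n\sum_{i=0}^r\langle\nabla F(x_i^k)-g-\nu X,\ x_i^k-X\rangle+\sum_{i=1}^r\Big(\lambda\|x_i^k-x_0^k\|_p+\frac{\langle u,x_i^k-x_0^k\rangle}{n}\Big)\\
&\quad\ge\frac\nu n\|x^k-[X]\|^2-2\gamma.
\end{aligned}
$$

The inequality uses (6) and $q\le n$. Average over the interval, on which $X(t)=X(t_k)+O(\alpha_k)$. Then $a_k=\mathbb E\|x^k-[X(t_k)]\|^2$ satisfies

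$$a_{k+1}\le(1-2\nu\alpha_k/n)a_k+4\gamma\alpha_k+O(\alpha_k^2).$$

By (2), $\limsup a_k\le n\omega^2$. The weighted averages of $\|X(t_k)\|$ tend to the time average of $\|X\|$. Letting $\gamma\to0$ proves the lemma. ∎

Taking $\Psi=M(\|x\|-1)_+$ with $M$ large, $X$ a constant unit vector and $g=0$ gives $\Gamma_p\ge1$.

**Step 3: the example.** We may assume $d\ge4$, since otherwise $qD/(70Q)<1$. Choose orthonormal vectors $v,e,a$ as follows.

- For $p\le2$, take $v=(e_1-e_2)/\sqrt2$, $e=(e_3-e_4)/\sqrt2$ and $a=\mathbf 1/\sqrt d$.
- For $p>2$, take $a=e_1$, and let $v,e$ be normalized indicators of two disjoint sets of $\lfloor(d-1)/2\rfloor$ other coordinates.

In both cases $\beta=\|v\|_p=\|e\|_p$ satisfies $\beta\|a\|_b\le2/D$. Put

$$A=Q\lambda\beta,\qquad W=\frac{q\lambda}{3\|a\|_b},\qquad T=\frac W{10A}\ge\frac{qD}{60Q}.$$

We may assume $T\ge1$. Write $x=\tau v+we+ya+z$ with $z\perp v,e,a$, and put $\sigma=w-y$. For large $M$, define

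$$\Psi(x)=\max\{2A\tau,\ W|\sigma|-2A\tau\}+M(|y|-\tfrac23)_++M\|z\|.$$

In the variables $(\tau,\sigma)$, the subdifferential of the first term at $0$ is the triangle with vertices $(2A,0)$ and $(-2A,\pm W)$. It contains $[-A,A]^2$. Any $u\in Q\lambda K$ can be written

$$u=\langle u,v\rangle v+\langle u,e\rangle(e-a)+\langle u,e+a\rangle a+u_z,$$

with $u_z\perp v,e,a$ and the first two coefficients in $[-A,A]$. So $u$ is a subgradient at one of the points $\pm\frac23(e+a)$, which proves (a).

The curve has $z=0$ and four linear phases, each of duration $\ell=2/(5W)$. Put $\kappa=4A/W$ and $T'=T-2A\ell$. Then $\kappa T=2/5$ and $T'\ge0.9T$.

| Phase | $\tau$ | $\sigma$ | $w$ | $g$ |
|---|---|---|---|---|
| 1 | $T'\to T$ | $\kappa T'\to\kappa T$ | $\frac15\to-\frac15$ | $-2Av+W(e-a)$ |
| 2 | $T\to T'$ | $\kappa T\to-\kappa T'$ | $-\frac15$ | $2Av$ |
| 3 | $T'\to T$ | $-\kappa T'\to-\kappa T$ | $-\frac15\to\frac15$ | $-2Av-W(e-a)$ |
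| 4 | $T\to T'$ | $-\kappa T\to\kappa T'$ | $\frac15$ | $2Av$ |

Throughout, $|y|\le3/5$ and $|\sigma|\le\kappa\tau$, with $|\sigma|=\kappa\tau$ in phases 1 and 3. Hence $g\in\partial\Psi(X)$.

The $v$ and $e$ components of $\dot X+g$ vanish. Its $a$ component has size $2W+2A\kappa\le2.1W$ in phases 1 and 3, and at most $2W$ in phases 2 and 4. So $\|\dot X+g\|_b\le0.7q\lambda$, which proves (b). Since $\|X\|\ge0.9T\ge qD/(70Q)$, Lemma 1 completes the proof. ∎

For $p\le2$, the force $\dot X+g$ is a mixture of the forces of the messages $x_0^k\pm\mathbf 1$. The correction $\nu X$ in Lemma 1 requires other messages with probability only $O(\nu)$.

## C Proof of Theorem 2

**Step 1: upper bound for $p=2$.** Let $\bar x^k$ be the mean of the $n$ blocks, and put $V^k=\|x^k-[\bar x^k]\|^2$. By strong convexity, $\langle\zeta^k-\hat u^k,x^k-[\bar x^k]\rangle$ is at least

$$\mu V^k+\sum_{i=1}^r\Big(\lambda\|x_i^k-x_0^k\|+\Big\langle\nabla f_i(\bar x^k)-\frac{\nabla F(\bar x^k)}n+\frac{u^k}n,\ x_i^k-x_0^k\Big\rangle\Big).$$

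Each summand is nonnegative by Assumption 3. Thus $\mathbb EV^{k+1}\le(1-2\mu\alpha_k)\mathbb EV^k+O(\alpha_k^2)$, and $\mathbb EV^k\to0$. The regular penalty terms cancel in the mean, so

$$\bar x^{k+1}=\bar x^k-\frac{\alpha_k}n\big(\nabla F(\bar x^k)-u^k+\varepsilon^k+\text{centered noise}\big),\qquad\mathbb E\|\varepsilon^k\|^2\to0.$$

Normalize $\min F=0$ and put $P=\mathrm{Poi}(q)$. If $\|\nabla F(y)\|\le q\lambda$, then Assumption 3 and (4) give $\|y-x_0^*\|\le P$. By convexity, $F(y)\le q\lambda P$.

Fix $\eta>0$ and put $M=q\lambda P+\eta$. On $\{F\ge M\}$, the continuous coercive function $\|\nabla F\|$ has minimum larger than $q\lambda$. Since $\|\nabla F\|^2\ge2\mu F$, there is $c>0$ with

$$\|\nabla F\|^2-q\lambda\|\nabla F\|\ge cF\quad\text{on }\{F\ge M\}.$$

Let $\phi$ be smooth and convex, zero on $(-\infty,M]$, and of slope one on $[M+\eta,\infty)$. Then $\phi\circ F$ has a Lipschitz gradient, and $t\phi'(t)\ge\phi(t)$. The descent inequality gives

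$$\mathbb E\phi(F(\bar x^{k+1}))\le(1-c\alpha_k/n)\,\mathbb E\phi(F(\bar x^k))+o(\alpha_k).$$

So $\mathbb E\phi(F(\bar x^k))\to0$. As $\eta$ is arbitrary, $\limsup\mathbb EF(\bar x^k)\le q\lambda P$. By (5), $F(y)\ge q\lambda(\|y-x_0^*\|-P)$. Together with $\mathbb EV^k\to0$, this gives $\limsup\mathbb E\|x_0^k-x_0^*\|\le2P$.

**Step 2: a family of examples.** By rescaling $\Psi$ and time in Lemma 1, we may take $q\lambda=1$. Let $U\supseteq K$ be compact and convex. Let $\psi$ be convex, 1-Lipschitz and minimized at $0$. Put

$$\Psi(x)=\max_{g\in U}\{\langle g,x\rangle-\psi(g)\}.$$

By conjugacy, $g\in\partial\Psi(N+y)$ whenever $g\in U$, $N$ is in the normal cone of $U$ at $g$, and $y\in\partial\psi(g)$. Taking $N=0$ proves (a) and shows that $0$ minimizes $\Psi$.

For $1<p<\infty$, the norm $\|\cdot\|_b$ is $C^1$ away from $0$. Consider a closed curve made of finitely many $C^1$ arcs, with $g$ continuous on each. Suppose that on each arc either $g$ is interior to $K$, or $g\in\partial K$ and $\dot X$ has negative inner product with the outward normal at $g$. By compactness, (b) holds whenever the arcs are traversed slowly enough.

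**Step 3: lower bound for $p=2$.** Fix $\vartheta_0\in(\pi/2,\pi)$ and $0<4\eta<|\cos\vartheta_0|$. Take $U=K$ and $\psi(g)=\max\{g_1,0,\cos\vartheta_0-g_1\}$. Let

$$g=e_1\cos\vartheta+e_2\sin\vartheta,\qquad X=ce_1+\tau g.$$

Move $(c,\vartheta)$ linearly, in unit time per segment, along

$$(-1,\vartheta_0)\to(0,\vartheta_0)\to(0,\pi/2)\to(1,\pi/2)\to(1,0),$$

with $\tau(0)=0$ and $\dot\tau=-\dot c\cos\vartheta-\eta$. Then $ce_1\in\partial\psi(g)$, $\tau\ge0$, and $\langle g,\dot X\rangle=-\eta$. The endpoint is $(1+|\cos\vartheta_0|-4\eta)e_1$.

Return along the axis: to $e_1$ with $g=e_1$, then to $0$ with $g=0$, then to $-e_1$ with $g=e_1\cos\vartheta_0$. Step 2 applies to this closed curve, and we may spend almost all of the period near the endpoint. Letting $\vartheta_0\to\pi$ and $\eta\to0$ gives $\Gamma_2(q,q)\ge2$.

**Step 4: the case $1<p<\infty$, $p\ne2$.** Let $w=(2e_1+e_2)/\sqrt5$. Let $a$ be the unit multiple of $e_1-2^{p-1}e_2$ with $\beta=\langle a,w\rangle>0$, which exists because $p\ne2$. Take $U=K$ and $\psi(g)=|\langle a,g\rangle|$. For $T\ge1$, put

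$$N=w\cos t+e_3\sin t,\qquad g=s(N),\qquad X=\Big(T+\frac\beta4\sin2t\Big)N-a\sin t.$$

The vector $N$ is an outward normal to $K$ at $g$. Since $g_1=2^{p-1}g_2$, we have $\langle a,g\rangle=0$, and so $-a\sin t\in\partial\psi(g)$. Moreover,

$$\langle N,\dot X\rangle=\frac\beta2\cos2t-\beta\cos^2t=-\frac\beta2.$$

Step 2 applies, and $\|X\|\ge T-2$ with $T$ arbitrary.

**Step 5: the case $p\in\{1,\infty\}$.** Take $v=e_1$ for $p=1$ and $v=\mathbf 1/d$ for $p=\infty$. Put $\rho(g)=\langle g,v\rangle/\|v\|^2$. Then $\rho\le1$ on $K$, with equality on a facet $v+\mathcal P$. The polytope $\mathcal P\subset v^\perp$ has dimension $d-1\ge2$, and $0$ is in its relative interior.

Let $w^*$ be a vertex of $\mathcal P$. The sphere in $v^\perp$ with diameter $[0,w^*]$ is not contained in $\mathcal P$, because a vertex has more than one supporting hyperplane. Take a point of this sphere outside $\mathcal P$, and scale it and $w^*$ by a factor slightly below one. This gives $w,a\in v^\perp$ with

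$$w\notin\mathcal P,\qquad a\perp w,\qquad w+a\in\operatorname{relint}\mathcal P.$$

Choose $e\in v^\perp$ with $\max_{\mathcal P}\langle e,\cdot\rangle<1<\langle e,w\rangle$, and put $\phi(g)=(\langle e,g\rangle-1)_+^2$. On $K\cap\{\langle e,g\rangle\ge1\}$, the function $\rho$ is bounded away from one. Hence $\{\rho+\kappa\phi\le1\}$ contains $K$ for small $\kappa>0$. Let $U$ be its intersection with a large ball, and let $\psi(g)=|\langle a,g\rangle|/\|a\|$.

Choose a smooth periodic $c(t)$ with $|c|\,\|a\|\le1$ and $\max\dot c=1$. Take $\min\dot c$ so close to zero that $\dot c\,(w+a)$ stays in $\operatorname{relint}\mathcal P$. The function $\phi_t=\phi(\dot c\,w)$ has mean $\bar\phi>0$. Put

$$g=(1-\kappa\phi_t)v+\dot c\,w,\qquad X=\tau\big(v+\kappa\|v\|^2\nabla\phi(g)\big)+ca,$$

where $\dot\tau=\kappa(\phi_t-\bar\phi)$ and $\tau(0)=T>0$. For fixed $T$ and small $\kappa$, the first term of $X$ is an outward normal to $U$ at $g$, and $ca\in\partial\psi(g)$. Also

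$$\dot X+g=(1-\kappa\bar\phi)v+\dot c\,(w+a)+O(\kappa),$$

with the last term in $v^\perp$. For small $\kappa$ this lies in $(1-\kappa\bar\phi)(v+\mathcal P)$, which proves (b). Since $T$ is arbitrary, $\Gamma_p(q,q)=\infty$. ∎

## D Proof of Theorem 3

Define $h_k$ by replacing each penalty $\lambda\|v\|_p$ in $h$ with

$$\max_{s\in\lambda K}\{\langle s,v\rangle-\gamma_k\|s\|^2/2\},$$

whose gradient is $\Pi_{\lambda K}(v/\gamma_k)$. The functions $h_k$ are convex, dominate $\sum_i f_i(x_i)$, and converge uniformly to $h$. They satisfy $h_{k+1}\le h_k+C(\gamma_k-\gamma_{k+1})$, and $\nabla h_k$ has Lipschitz constant $L_k=O(1/\gamma_k)$.

Put $w^k=G^k-\Pi_{\bar q\lambda K}G^k$. This vector is normal to $\bar q\lambda K$ at the projection, so $\langle\Pi_{\bar q\lambda K}G^k,w^k\rangle=\bar q\lambda\|w^k\|_p$. Also $\nabla_0h_k(x^k)=G^k+u^k$, where $u^k\in q\lambda K$ is the sum of the Byzantine terms $s_j^k$. Therefore

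$$\langle\nabla_0h_k(x^k),w^k\rangle\ge\|w^k\|^2+(\bar q-q)\lambda\|w^k\|_p.$$

Let $Z_k=(\bar q-q)\lambda\|w^k\|_p+\frac12\sum_{i\ge1}\|\nabla_ih_k(x^k)\|^2$. Once $\alpha_kL_k\le1$, the descent inequality gives, conditionally on the past,

$$\mathbb E_k\big[h_{k+1}(x^{k+1})+\alpha_kZ_k\big]\le h_k(x^k)+C\Big(\frac{\alpha_k^2}{\gamma_k}+\gamma_k-\gamma_{k+1}\Big).$$

The last term is summable. By supermartingale convergence and telescoping, almost surely $h_k(x^k)$ converges and $\sum\alpha_kZ_k<\infty$. Thus $x^k$ is bounded. The master's path has finite length, so $x_0^k$ converges.

Since $\sum\alpha_k=\infty$, there is a subsequence along which $Z_k\to0$, $x^k\to x'$, and

$$\nabla_0h_k(x^k)=w^k+\Pi_{\bar q\lambda K}G^k+u^k\to u\in(q+\bar q)\lambda K.$$

Passing to the limit in the gradient inequality for $h_k$ gives $\hat u\in\partial h(x')$, that is, $x'=x(u)$. The whole sequence $h(x^k)-\langle u,x_0^k\rangle$ converges, so it converges to the minimum value. Strong convexity gives $x^k\to x(u)$. ∎

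## E Proof of Theorem 4

Write $c=c_p$.

**Step 1: part (i).** We claim that for every observation $G$ there is a direction $v(G)$, with $\|v(G)\|_p\le C_p$, such that

$$\|g\|_b\le c+\langle g,v(G)\rangle\qquad\text{whenever }\|g-G\|_b\le1.\tag{7}$$

For such $g$ we have $\|g\|_b\le\|G\|_b+1$ and $\langle g,J\rangle\ge\|G\|_b-1$, where $J\in\partial\|G\|_b$. So $v=J$ works when $c=2$, and $v=2J$ works when $\|G\|_b\ge3$.

It remains to treat $1<b<\infty$ and $\|G\|_b<3$. Put $\varphi(t)=c^b|t-1|^b-|t|^b$. The definition of $c$ gives $\sum_l\varphi(t_l)\ge0$ whenever $\sum_lt_l=0$. Applying this to lists with two values, and using continuity, gives

$$\varphi(t_-)/t_-\le\varphi(t_+)/t_+\qquad\text{for all }t_-<0<t_+.$$

Hence there is $\kappa$ with $\varphi(t)\ge-\kappa t$ for all $t$. Scale this inequality in each coordinate and sum, noting that coordinates with $G_j=0$ need only $c\ge1$. We obtain

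$$\|g\|_b^b\le c^b+\kappa\langle g,H\rangle,\qquad H_j=|G_j|^{b-1}\operatorname{sign}G_j.$$

Since $t\le c+(t^b-c^b)/(bc^{b-1})$ for $t\ge0$, the direction $v=\kappa H/(bc^{b-1})$ satisfies (7). It is bounded because $\|H\|_p\le3^{b-1}$.

Now run $y^{k+1}=y^k-\alpha v(G^k)$ from $y^0=0$ for $T$ rounds. The descent inequality and (7) give

$$\frac1T\sum_{k<T}\|\nabla F(y^k)\|_b\le c+\frac1{\alpha T}+\frac{L\alpha C_p^2d}2.$$

Take $\alpha=\epsilon/(LC_p^2d)$ and $T=\lceil2/(\alpha\epsilon)\rceil$, and output a uniformly random iterate.

**Step 2: part (iii).** Query a fine net of a large Euclidean ball, and interpolate the answers by a partition of unity. This gives a continuous field $\tilde G$ with $\|\tilde G-\nabla F\|_b\le1+\epsilon$. By strong convexity, $\tilde G$ points outward on the boundary. Brouwer's theorem gives a zero of $\tilde G$, which the master outputs.

Conversely, the answer $G(y)=y$ is legal for both $F_\pm(y)=\frac12\|y\mp e_1\|^2$, while $\|y-e_1\|_b+\|y+e_1\|_b\ge2$. So no factor below one is achievable.

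**Step 3: a hard vector field.** For part (ii), we may assume $c-\epsilon\ge1$ by Step 2. We use the following consequence of Rubinstein (2016, Corollary 1.9).

> There is $\epsilon_0>0$ such that any randomized algorithm that finds, with probability at least $2/3$, an $\epsilon_0$-Nash equilibrium of every $m$-player two-action game with payoffs in $[0,1]$ makes $2^{\Omega(m)}$ payoff queries.

Put $\eta=\epsilon/20$. By the definition of $c$, there are $N$, $B$ and $\theta\in\mathbb R^N$ with

$$\textstyle\sum_l\theta_l=0,\qquad\|\theta-B\mathbf 1\|_b=1,\qquad2\ge\|\theta\|_b\ge c-\eta>1.$$

Changing signs if necessary, we take $B>0$. Jensen's inequality gives $\|B\mathbf 1\|_b\le1$. Convexity then gives

$$\|t\theta-B\mathbf 1\|_b\le1\quad(0\le t\le1),\qquad\|\theta+t\mathbf 1\|_b\ge\|\theta\|_b\quad(t\ge0).\tag{8}$$

The second inequality holds because its left side is convex in $t$ and smaller at $-B$ than at $0$.

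Let $d=mN$; other dimensions are handled by adding quadratic coordinates. Fix a game. Given $y\in\mathbb R^m$, let player $j$ use action 1 with probability $\pi_j=\Pi_{[0,1]}(dy_j/\eta)$. Let $a_j$ be its expected payoff from action 1 minus that from action 0. Put

$$R_j=\pi_j(-a_j)_+-(1-\pi_j)(a_j)_+,\qquad W(y)=\frac{(1-3\eta)R}{\max\{\|R\|_b,\epsilon_0/2\}}.$$

Since $|R_j|$ is the regret of player $j$, this field has three properties.

- We have $\|W\|_b\le1-3\eta$, with equality unless $\pi$ is an $\epsilon_0/2$-Nash equilibrium.
- If $y_jW_j<0$, then $|y_j|\le\eta/d$.
- The field $W$ is Lipschitz with constant polynomial in $m$.

Gaussian smoothing gives $\tilde W$ with $\|\tilde W-W\|_b\le\eta/2$, whose first and second derivatives are polynomially bounded.

**Step 4: hiding the field in a convex cost.** View $x\in\mathbb R^d$ as an $m\times N$ matrix with rows $x_j$, and take all norms entrywise. Let $y$ be the vector of row means, and put $x^\perp=x-y\mathbf 1^\top$. For a permutation $\vartheta$ of the entries of $\theta$, define

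$$F_\vartheta(x)=\frac12\|y\mathbf 1^\top\|^2+\frac M2\|x^\perp\|^2+\sum_j\sigma(\langle\vartheta,x_j\rangle)\tilde W_j(y).$$

Here $\sigma$ is smooth, $\sigma(t)=t$ on $[-\rho,\rho]$, $0\le\sigma'\le1$, $|\sigma|\le2\rho$, and $|\sigma''|=O(1/\rho)$.

The argument of $\sigma$ depends only on $x^\perp$. Split a direction into its row-mean part $v_1$ and the remainder $v_2$. The second derivative of the sum in this direction has size at most

$$\Lambda\big(\rho\|v_1\|^2+\|v_1\|\|v_2\|+\|v_2\|^2/\rho\big),\qquad\Lambda=\mathrm{poly}(m).$$

Choose first $1/\rho$ and then $M$ as sufficiently large polynomials in $m$. Then $F_\vartheta$ is $\frac12$-strongly convex, has a $2M$-Lipschitz gradient, and satisfies $F_\vartheta(0)-\min F_\vartheta\le2m\rho\le1$. We may also require $10\|\theta\|_p\le M\rho$ and

$$\nabla F_\vartheta(x)=y\mathbf 1^\top+Mx^\perp+\big(\sigma'(\langle\vartheta,x_j\rangle)W_j\vartheta\big)_j+E,\qquad\|E\|_b\le2\eta.\tag{9}$$

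The adversary answers

$$G=y\mathbf 1^\top+Mx^\perp+B\hat W\mathbf 1^\top,$$

where $\hat W$ is any estimate with $\|\hat W-W(y)\|_b\le\eta$. By (8) and (9),

$$\|\nabla F_\vartheta-G\|_b\le\|W\|_b+3\eta\le1.$$

The answer is thus legal for every $\vartheta$ and reveals nothing about it. We choose $\vartheta$ uniformly at random, so that it is independent of the master's output.

**Step 5: a good output yields an equilibrium.** Fix an output $x$ whose profile $\pi$ is not an $\epsilon_0/2$-Nash equilibrium. We claim that

$$\mathbb E_\vartheta\|\nabla F_\vartheta(x)\|_b\ge c-\epsilon/2.\tag{10}$$

Centering the rows has norm at most two. So if $M\|x^\perp\|_b>10$, then (9) gives $\|\nabla F_\vartheta\|_b\ge5-2-2\eta>2$.

Otherwise $|\langle\vartheta,x_j\rangle|\le\rho$, and every $\sigma'$ in (9) equals one. Permuting columns, we may fix $\vartheta=\theta$ and randomly permute the columns of $x^\perp$ instead. The permuted $x^\perp$ has mean zero, so Jensen's inequality gives

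$$\mathbb E_\vartheta\|\nabla F_\vartheta(x)\|_b\ge\|y\mathbf 1^\top+W\theta^\top\|_b-2\eta.$$

Setting $y_j=0$ wherever $y_jW_j<0$ changes the last norm by at most $\eta$. The second inequality in (8) then applies to each row. The right side is therefore at least

$$\|W\|_b\|\theta\|_b-3\eta\ge(1-3\eta)(c-\eta)-3\eta\ge c-10\eta,$$

which proves (10).

By (10), a master that achieves factor $c-\epsilon$ in $T$ rounds produces an $\epsilon_0/2$-Nash equilibrium with probability at least $\epsilon/4$. By sampling action profiles, $T\cdot\mathrm{poly}(m,\log T)$ payoff queries make all the estimates $\hat W$ accurate except with probability $\epsilon/8$. Outside that event, the simulation agrees with a legal adversary that replaces any inaccurate estimate by $W$.

Repeat the simulation $O(1/\epsilon)$ times, and estimate the candidates' regrets to accuracy $\epsilon_0/4$ by sampling. The candidate with the smallest estimated maximum regret is an $\epsilon_0$-Nash equilibrium with probability at least $2/3$. Hence $T=2^{\Omega(m)}$. Since $N$ depends only on $p$ and $\epsilon$, this is $2^{\Omega(d)}$. ∎
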